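# When Reduced Processes Determine a Quantum Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical shadow process tomography [R. Levy, D. Luo, and B. K. Clark, arXiv:2110.02965] returns all $k$-qubit reduced processes of an $n$-qubit device. We ask how large $k$ must be before these determine the device. For a Haar-random unitary we prove a sharp threshold at $k=\alpha n+O(\log n)$, where $\alpha\approx0.2897$. Just above it, every reduced process is exponentially close to completely depolarizing, yet with high probability no other channel has the same reduced processes. We also find the threshold for random channels of higher Kraus rank and for random states of any fixed local dimension. In particular, a typical $n$-qubit pure state is determined, among all states, by its marginals on $0.19n$ qubits. This meets the 2002 counting bound of Linden and Wootters, whereas earlier sufficiency results required half of the qubits. The proof constructs a gapped $k$-local parent Hamiltonian and gives a stable reconstruction from shadow data.

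## I. Introduction

Characterizing a large quantum device is expensive, and a common response is to characterize its parts. Building on classical shadows [2], Levy, Luo, and Clark [1] introduced ShadowQPT, in which one set of randomized experiments estimates every $k$-qubit reduced process (see also [3]). They used these estimates to recover a local Hamiltonian from its short-time evolution. Local data suffice for other structured families as well [4, 5]. At the opposite extreme, the unitaries $e^{\pm i\theta Z^{\otimes n}}$ have the same reduced process on every proper subset of the qubits. Neither case says what happens for a typical process.

The corresponding question for states goes back to Linden, Popescu, and Wootters [6]. Linden and Wootters [7] showed that marginals on about two thirds of the parties determine a generic pure state. By counting parameters, they also showed that a fraction of about $0.189$ is necessary for qubits. Jones and Linden [8] lowered the sufficient fraction to just over one half. Later work reached exactly one half when the competing state is also pure [9–11]. Reference [8] further states that fewer than half of the parties do not suffice, and this is still quoted [12]. Counting does give that conclusion when the local dimension is large enough compared with $n$.

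Compressed sensing [13] suggests that the number of parameters could be the only obstruction. A rank-$r$ state in dimension $D$ is determined by $rD\,\mathrm{polylog}D$ Pauli expectation values. Those Pauli strings are chosen uniformly at random, however, and so act on about three quarters of the qubits.

In this work, we show that the counting bound is the true threshold for typical processes and states, up to $O(\log n)$ sites. At fixed local dimension, the threshold for typical pure states is therefore strictly below one half. We know of no earlier threshold for processes. Results on generic states do not cover them, because Choi states form a set of measure zero.

In Section II, we state the threshold theorems. In Section III, we derive a reconstruction guarantee for ShadowQPT. In Section IV, we describe the parent Hamiltonian behind both results. Section V lists open questions, and the proofs are in the appendices.

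## II. Theoretical Analysis of Reduced Processes

Consider $n$ sites of dimension $q$, and put $D=q^n$. An operator is *$k$-local* if it is a sum of terms that each act on at most $k$ sites.

The normalized Choi matrix $\rho$ of an $n$-qubit process is a state on $n$ sites with $q=4$, where a site consists of an input qubit and the matching output qubit. The reduced $k$-qubit processes of Ref. [1] are the $k$-site marginals of $\rho$. Physically, the other inputs are maximally mixed and the other outputs are discarded.

A *random process of Kraus rank $r$* applies a Haar-random isometry $\mathbb C^{2^n}\to\mathbb C^{2^n}\otimes\mathbb C^r$ and discards $\mathbb C^r$. For $r=1$ it is a Haar-random unitary. A *random state of rank $r$* is the marginal on $\mathbb C^D$ of a Haar-random unit vector in $\mathbb C^D\otimes\mathbb C^r$.

The space of $k$-local operators has dimension $\sum_{w\le k}a_w$, where $a_w=\binom nw(q^2-1)^w$. Define

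$$
k_*=\min\Big\{k:\ \sum_{w\le k}a_w\ge r(D-r)\Big\}. \tag{1}
$$

Fix $q$ and $\delta>0$, and assume throughout that $1\le r\le D^{1-\delta}$. Stirling's formula gives $k_*=\alpha n+O(\log n)$, where $\alpha\in(0,1-q^{-2})$ solves

$$
h_2(\alpha)+\alpha\log_2(q^2-1)=\log_2q+\frac{\log_2r}{n} \tag{2}
$$

and $h_2$ is the binary entropy.

**Theorem II.1.** There is a constant $C=C(\delta)$ such that the following holds for a random $n$-qubit process of Kraus rank $r$, for all large $n$.

- If $k<k_*$, then with probability one a different process of Kraus rank at most $r$ has the same reduced $k$-qubit processes.
- If $k\ge k_*+C\log n$, then with probability at least $1-e^{-n}$ no other process, of any Kraus rank, has the same reduced $k$-qubit processes.

| Kraus rank $r$ | $1$ | $2^{n/2}$ | $2^n$ | $2^{3n/2}$ |
|---|---|---|---|---|
| Threshold $\alpha$ | $0.290$ | $0.393$ | $0.512$ | $0.659$ |

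The individual reduced processes are almost featureless at this size. For a Haar-random unitary, every nonidentity Pauli string satisfies $\mathbb E\,[\mathrm{tr}(P\rho)]^2\le1/(4^n-1)$. For $k\le n/2$, the expected trace norm distance between a $k$-site marginal and the maximally mixed state is therefore at most $2^{2k-n}$. At $k=0.3n$ this is $2^{-0.4n}$, and these marginals nevertheless determine the unitary.

**Theorem II.2.** There is a constant $C=C(q,\delta)$ such that the following holds for a random state of rank $r$ on $n$ sites, for all large $n$.

- If $k<k_*$, then with probability one a different state of rank at most $r$ has the same $k$-site marginals.
- If $k\ge k_*+C\log n$, then with probability at least $1-e^{-n}$ no other state has the same $k$-site marginals.
- If $r=1$ and $k\ge k_*+C\log n$, then with probability one no other pure state has the same $k$-site marginals.

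For pure states, $\alpha\approx0.1893$ for qubits and $\alpha\approx0.2552$ for qutrits. The first item of each theorem is the counting argument of Ref. [7]. The remaining items are the new results.

The small failure probability in the second item has a reason. Suppose a pure state has exactly maximally mixed $k$-site marginals. Then every nearby pure state shares its marginals with a state of full rank, namely its projection onto the $k$-local operators. A probability-one statement among all states would thus have to exclude these $k$-uniform states, which is a question in coding theory.

## III. Process Reconstruction via Reduced Processes

Uniqueness from marginals always comes with some robustness [14]. Our proof gives an explicit bound. Section IV defines a fixed probability distribution $\mu$ on Pauli strings that act on at most $k$ sites. Put

$$
\|\Delta\|_\mu^2=\mathbb E_{P\sim\mu}|\mathrm{tr}(P^\dagger\Delta)|^2 .
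$$

Let $\rho$ be the Choi state of a Haar-random unitary. By Theorem A.3, with probability at least $1-e^{-n}$ every state $\sigma$ satisfies

$$
1-\mathrm{tr}(\rho\sigma)\le15\cdot2^n\,\|\rho-\sigma\|_\mu . \tag{3}
$$

The Pauli coefficients of $\rho$ have typical size $2^{-n}$. Constant relative accuracy in the low-weight coefficients therefore suffices for high process fidelity.

Now let $\hat\rho$ be the mean of $N$ ShadowQPT snapshots. It estimates each of these coefficients without bias and with variance at most $v^k/N$ [1, 2]. Here $v=9$ for Pauli measurements, and $v=5$ when a random two-qubit Clifford acts on each qubit and its ancilla. Let $\hat\sigma$ minimize $\|\hat\rho-\sigma\|_\mu$ over Choi states of channels, which is a convex program. Then $\|\rho-\hat\sigma\|_\mu\le2\|\rho-\hat\rho\|_\mu$, and Eq. (3) gives the following.

**Corollary III.1.** Let $r=1$, $k\ge k_*+C\log n$, and $n$ be large. For all unitaries outside a set of Haar measure $e^{-n}$,

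$$
\mathbb E\,[1-\mathrm{tr}(\rho\hat\sigma)]\le30\sqrt{4^nv^k/N}.
$$

This estimator uses only the estimated reduced $k$-qubit processes and imposes no rank constraint. We do not claim that its number of snapshots is optimal.

## IV. Construction of the Parent Hamiltonian

We treat processes and states together. Let $V:\mathbb C^{d_0}\to\mathbb C^{d_1}\otimes\mathbb C^r$ be a Haar-random isometry, with $d_0=d_1=2^n$ for processes and $(d_0,d_1)=(1,D)$ for states. Reshape $\sqrt{r/d_0}\,V$ into a $D\times r$ matrix $\Psi$. Then

$$
\rho=\Psi\Psi^\dagger/r,\qquad\|\Psi\|_F^2=r .
$$

We seek a $k$-local Hermitian $Y$ with $Y\Psi=\Psi$ whose other eigenvalues are bounded away from $1$. The Hamiltonian will be $I-Y$.

### A. An approximate parent Hamiltonian

On each site we use the two-qubit Pauli basis for processes and the Weyl basis $X^aZ^b$ for states. A *string* $P$ is a tensor product of such operators, and its *weight* $|P|$ is the number of nonidentity factors. Strings are closed under products and adjoints up to phases. They satisfy $\mathrm{tr}(P^\dagger Q)=D\delta_{PQ}$ and $QPQ^\dagger=\chi(Q,P)P$ for a phase $\chi(Q,P)$.

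Let $k_0$ be the least $w$ with $a_w\ge n^8rD$, and let $s=\lceil4\log_2n\rceil$. To draw $P\sim\mu$, choose uniformly random disjoint sets $S,S'$ of $k_0$ and $s$ sites. Place independent uniform nonidentity factors on $S$, independent uniform factors (identity allowed) on $S'$, and identities elsewhere. Define

$$
\mathcal R(X)=D\,\mathbb E_{P\sim\mu}\,\mathrm{tr}(P^\dagger X)\,P . \tag{4}
$$

Thus $\mathcal R(P)=D^2\mu(P)P$, and $\mu(P)$ depends only on $|P|$. The map $\mathcal R$ is positive semidefinite for the Hilbert–Schmidt inner product and preserves Hermiticity. Its range is $(k_0+s)$-local, and $\mathcal R(I)=0$. Character orthogonality gives

$$
\mathcal R(X)=X+\mathcal N(X),\qquad\mathcal N(X)=\sum_{Q\ne I}\lambda_Q\,QXQ^\dagger,\qquad\lambda_Q=\mathbb E_{P\sim\mu}\overline{\chi(Q,P)}\in\mathbb R . \tag{5}
$$

The first candidate for $Y$ is $\mathcal R(\Psi\Psi^\dagger)$. We will see that it has a constant spectral gap and a small residual

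$$
\Xi=\Psi-\mathcal R(\Psi\Psi^\dagger)\Psi .
$$

### B. An exact correction

Uniqueness requires the residual to vanish. For a $D\times r$ matrix $K$, write $X_K=K\Psi^\dagger+\Psi K^\dagger$ and define the real-linear map

$$
\begin{aligned}
TK&=\mathcal R(X_K)\Psi+\Psi(\Psi^\dagger K-K^\dagger\Psi)\\
&=K\Psi^\dagger\Psi+\Psi\Psi^\dagger K+\mathcal N(X_K)\Psi .
\end{aligned} \tag{6}
$$

We solve $T\Theta=\Xi$ and set

$$
Y=\mathcal R(\Psi\Psi^\dagger+X_\Theta). \tag{7}
$$

This is a version of the least-squares certificate from matrix completion [15].

The difficulty is to show that the correction does not close the gap. The map $\mathcal R$ has exponentially large norm, so smallness of $\Theta$ is not enough. The usual proofs [13] draw fresh random measurements at each correction step. Here the measurements are fixed, and $\Theta$ is a function of $\Psi$.

We use a vector-valued Poincaré inequality to compare $(\Theta,\Psi)$ with two independent Gaussian matrices. This bounds $\|\mathcal R(X_\Theta)\|$ by a small multiple of the derivative of $\Theta$ with respect to $\Psi$, plus a small error. Differentiating $T\Theta=\Xi$ then bounds that derivative in terms of the same quantities, and the two estimates close.

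## V. Conclusion

Reduced processes determine a typical process as soon as they contain enough parameters, up to a factor polynomial in $n$. The same holds for the marginals of a typical state. In both cases the support of the state is the ground space of a gapped $k$-local Hamiltonian, which makes the reconstruction stable.

Our results are asymptotic and leave a window of $O(\log n)$ values of $k$. It remains open whether this window has constant width. We have also proved the probability-one statement only for pure states, and its analogue for unitaries remains open. Finally, it would be interesting to follow the threshold for random circuits as their depth grows.

## Appendix A: Proofs for the Threshold Theorems

Constants depend only on $q$ and $\delta$ and may change from line to line. We take $n$ large. An unmarked matrix norm is the operator norm. We regard $\mathbb C^{D\times r}$ as a real Euclidean space with inner product $\mathrm{Re}\,\mathrm{tr}(A^\dagger B)$, and give linear maps on it the induced norm.

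We use two tools. The first is the bound for matrix Gaussian series [16, Theorem 1.5].

**Theorem A.1.** Let $F_i$ be fixed $d\times d'$ matrices and $g_i$ independent standard normal variables. Put $\tau^2=\max\{\|\sum_iF_iF_i^\dagger\|,\|\sum_iF_i^\dagger F_i\|\}$. Then

$$
\Pr\Big[\Big\|\sum_ig_iF_i\Big\|\ge t\Big]\le(d+d')\,e^{-t^2/2\tau^2}.
$$

Our matrices have dimensions at most $D^C$. Integrating the tail therefore bounds the $L^p$ norm of the series by $C\sqrt p\,\tau$ for $p\ge n/2$.

For the second tool, put $m=d_1r$. Let $\Gamma$ be an $m\times m$ GUE matrix independent of $V$, normalized so that $\mathrm{tr}(\Gamma K)$ has variance $\|K\|_F^2/m$ for Hermitian $K$. For a smooth function $F$ of $V$, let $\dot F$ be its derivative in the direction $i\Gamma V$.

**Lemma A.2.** If $F$ takes values in a finite-dimensional real space with any seminorm, then for every $p\ge1$,

$$
(\mathbb E\|F-\mathbb EF\|^p)^{1/p}\le C\,(\mathbb E\|\dot F\|^p)^{1/p}.
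$$

This is the analogue for isometries of the Maurey–Pisier Gaussian inequality [17]. It is proved in Appendix B.

The next theorem contains the first two items of Theorems II.1 and II.2, as well as Eq. (3).

**Theorem A.3.** Let $\rho$ be drawn from either model, and let $\Pi$ project onto its support. If $k<k_*$, then almost surely another isometry gives a different state with the same $k$-site marginals. If $k\ge k_*+C\log n$, then with probability at least $1-e^{-n}$ the following hold.

1. There is a $k$-local Hermitian $H$ with $\frac1{10}(I-\Pi)\le H\le2(I-\Pi)$.
2. No other density matrix has the same $k$-site marginals as $\rho$.
3. Every density matrix $\sigma$ satisfies $1-\mathrm{tr}(\Pi\sigma)\le15\sqrt{rD}\,\|\rho-\sigma\|_\mu$.

**Proof.** Suppose first that $k<k_*$. The isometries form a connected real-analytic manifold of dimension $2rD-d_0^2\ge rD$. The marginals are described by fewer than $r(D-r)$ real polynomials on it. Their differential has maximal rank almost everywhere, and at such a point the fiber has local dimension greater than $r^2$. The matrices giving the same state as $\Psi$ form the orbit $\Psi\,U(r)$, of dimension at most $r^2$. Hence the fiber contains a different state.

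The rest of the proof treats $k\ge k_*+C\log n$.

### 1. Properties of the distribution $\mu$

Since $r\le D^{1-\delta}$, the ratio $k_*/n$ stays below $1-q^{-2}$ by a constant. Thus $a_{w+1}/a_w\ge1+c$ for $w\le k_*+cn$, for some $c>0$. Also $a_{k_*}\ge r(D-r)/(n+1)$. It follows that $k_0+s\le k_*+C\log n\le k$, so the range of $\mathcal R$ is $k$-local. Moreover $k_0\ge n/6$, because $a_w\le2^{nh_2(1/6)}q^{n/3}<D$ for $w\le n/6$.

Put $\epsilon=n^{-4}$, $\gamma=8/9$, and $\mu_{\max}=\max_P\mu(P)$. We claim that

$$
rD\mu_{\max}\le\epsilon^2,\qquad\|\mathbb E_{P\sim\mu}P\otimes P^\dagger\|\le\epsilon,\qquad|\lambda_Q|\le\gamma^{|Q|}. \tag{A1}
$$

The first bound holds because $\mu$ is uniform within each weight $w\in[k_0,k_0+s]$, and $a_w\ge a_{k_0}$ there.

For the second, condition on $S$ and $S'$. Each site of $S'$ contributes the factor $\mathrm{SWAP}/q$, and each other site contributes a contraction. The norm is thus at most $q^{-s}\le\epsilon$.

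For the third, a site in the support of $Q$ contributes $-1/(q^2-1)$ if it lies in $S$, zero if it lies in $S'$, and one otherwise. Hence

$$
|\lambda_Q|\le\mathbb E\,3^{-|S\cap\operatorname{supp}Q|}\le\Big(1-\frac{2k_0}{3n}\Big)^{|Q|}\le\gamma^{|Q|}.
$$

The middle step is Hoeffding's comparison [18, Theorem 4]: the mean of a convex function of a sample sum is no larger without replacement than with replacement.

Let $\ell=O(\log n)$ be the least integer with $\gamma^\ell\le\epsilon$. Split the sum in Eq. (5) as $\mathcal N=\mathcal N_{\rm lo}+\mathcal N_{\rm hi}$, according to whether $|Q|\le\ell$ or $|Q|>\ell$. The number $M$ of strings of weight at most $2\ell$ is $e^{O(\log^2n)}$, so

$$
Mr/D\le M\sqrt{r/D}\le\epsilon . \tag{A2}
$$

### 2. Three bilinear maps

For $A,B\in\mathbb C^{D\times r}$, define maps on $\mathbb C^{D\times r}$ by

$$
\begin{aligned}
\mathcal B_1(A,B)K&=\mathcal N_{\rm hi}(AB^\dagger)K,\\
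\mathcal B_2(A,B)K&=\mathcal N_{\rm hi}(AK^\dagger)B,\\
\mathcal B_3(A,B)K&=\mathcal N(KA^\dagger)B .
\end{aligned}
$$

Note that $\mathcal B_3$ contains all of $\mathcal N$. Put

$$
b(A,B)=\sum_{j=1}^3\big(\|\mathcal B_j(A,B)\|+\|\mathcal B_j(B,A)\|\big).
$$

Let $[A]$ be the block row $(QA)_{|Q|\le\ell}$, including $Q=I$. Write $\|A\|_{\rm lo}=\|[A]\|$, so that $\|A\|_{\rm lo}\ge\|A\|$.

The matrix $\mathcal N_{\rm lo}(AB^\dagger)$ is $[A]$ times a diagonal matrix of norm at most $\gamma$ times $[B]^\dagger$. Similarly, $\mathcal N_{\rm lo}(AK^\dagger)B$ is $[A]$ times the block column with entries $\lambda_QK^\dagger Q^\dagger B$ for $Q\neq I$ and zero for $Q=I$. This column has Frobenius norm at most $\gamma\|K^\dagger[B]\|_F$. Consequently each of $\mathcal N(AB^\dagger)K$, $\mathcal N(AK^\dagger)B$, and $\mathcal N(KA^\dagger)B$ has Frobenius norm at most

$$
\big(\gamma\|A\|_{\rm lo}\|B\|_{\rm lo}+b(A,B)\big)\|K\|_F . \tag{A3}
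$$

Let $G,G'$ be independent $D\times r$ matrices whose entries have independent $N(0,1/D)$ real and imaginary parts. We claim that for $p\ge n$,

$$
\|b(G,G')\|_{L^p}\le Cp\epsilon . \tag{A4}
$$

The proof iterates Theorem A.1, as in Ref. [19]. Let $c_Q$ be the coefficients of $\mathcal N$ or of $\mathcal N_{\rm hi}$, and consider the form

$$
\sum_Qc_Q\,\mathrm{tr}\big(A_0^\dagger QA_1A_2^\dagger Q^\dagger A_3\big).
$$

On the row indices of $A_0,\dots,A_3$, its coefficient tensor is $\sum_Qc_QQ_{i_0i_1}\overline{Q_{i_3i_2}}$. On the column indices it is a product of two Kronecker deltas, joining $A_1$ to $A_2$ and $A_0$ to $A_3$.

A split of the four arguments into two groups turns this tensor into a matrix, called a flattening. A delta multiplies its norm by $\sqrt r$ if both ends lie in the same group, and by $1$ otherwise. There are four cases.

- **One argument against three.** Orthogonality of the strings gives the norm $(rD\sum_Qc_Q^2)^{1/2}$. By Parseval, $\sum_Q\lambda_Q^2=D^2\sum_P\mu(P)^2\le D^2\mu_{\max}$. The norm is at most $D\epsilon$.
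- **The split $03|12$.** The row-index part is the superoperator $X\mapsto\sum_Qc_QQXQ^\dagger$. It differs from $\mathcal R$ by at most $M$ terms of norm at most one. The norm is at most $r(D^2\mu_{\max}+M)\le2D\epsilon$.
- **The split $02|13$.** By Eq. (4), the tensor of $\mathcal R$ is $D\,\mathbb E_\mu P_{i_0i_3}(P^\dagger)_{i_2i_1}$. Its flattening has norm $D\|\mathbb E_\mu P\otimes P^\dagger\|$. Removing at most $M$ terms $\lambda_QQ\otimes Q^\dagger$ leaves norm at most $D\epsilon+M\le2D\epsilon$.
- **The split $01|23$.** Orthogonality gives the norm $D\max_Q|c_Q|$. For $\mathcal N_{\rm hi}$ this is at most $D\epsilon$.

After separating real and imaginary parts, the matrix of $\mathcal B_j(G,G')$ is a sum of four terms $D^{-1}\sum_{a,a'}g_ag'_{a'}F_{aa'}$, each with the tensor above up to a phase. Apply Theorem A.1 in $g$. Its parameter $\tau$ is the larger of the norms of the block row and the block column formed from the matrices $\sum_{a'}g'_{a'}F_{aa'}$. Both are Gaussian series in $g'$, so the theorem applies again.

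The result is $Cp/D$ times the largest norm among the four flattenings that separate the two free arguments. For $\mathcal B_1$ and $\mathcal B_2$, all flattenings have norm at most $2D\epsilon$. For $\mathcal B_3$ the free arguments are $A_0$ and $A_1$, so the split $01|23$ does not occur. This proves Eq. (A4).

### 3. Functions of $\Psi$

The law of $\Psi$ is invariant under $\Psi\mapsto Q\Psi W$ for every string $Q$ and every $W\in U(r)$. Call a smooth matrix function $A(\Psi)$ *covariant* if $A(Q\Psi W)=QA(\Psi)W$. Averaging over these symmetries, which include global phases, gives for covariant $A$ and $B$

$$
\mathbb EA=0,\qquad\mathbb E\,A\otimes B=0,\qquad\mathbb E\,A_{it}\overline{B_{ju}}=\delta_{ij}\delta_{tu}\frac{\mathbb E\,\mathrm{tr}(B^\dagger A)}{rD}. \tag{A5}
$$

Let $L_A(\Psi)$ be the norm of the derivative of $A$ on the tangent space at $\Psi$. In particular $L_\Psi=1$.

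Conditionally on $\Psi$, the matrix $\dot\Psi$ is a centered Gaussian. Its variance in any unit direction is at most $(r/d_0)/m=1/D$. So $\dot A$ is a centered Gaussian whose covariance is dominated by that of $L_AG$. The matrix $L_AG$ can then be realized as $\dot A$ plus an independent centered Gaussian. By Jensen's inequality, replacing $\dot A$ by $L_AG$ can only increase the conditional $p$-th moment of a seminorm. We draw three consequences for covariant $A$ and $p\ge n$.

First, Lemma A.2 gives for every fixed seminorm $\nu$

$$
\|\nu(A)\|_{L^p}\le C\|L_A\|_{L^p}\|\nu(G)\|_{L^p}. \tag{A6}
$$

The function $\beta_p(K)=(\mathbb E_G\,b(K,G)^p)^{1/p}$ is a seminorm. Equations (A4) and (A6) give

$$
\|\beta_p(A)\|_{L^p}\le Cp\epsilon\|L_A\|_{L^p}. \tag{A7}
$$

Second, apply Lemma A.2 to each of the six maps in $b(A,\Psi)$. By Eq. (A5), those of types $\mathcal B_2$ and $\mathcal B_3$ have mean zero. Since $\mathcal R(I)=0$, we have $\|\mathcal N_{\rm hi}(I)\|\le M$. The means of type $\mathcal B_1$ therefore have norm at most $(M/D)\sqrt r\,\mathbb E\|A\|_F$. The product rule and Eq. (A2) now yield

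$$
\|b(A,\Psi)\|_{L^p}\le\frac{2\epsilon\,\mathbb E\|A\|_F}{\sqrt r}+C\|L_A\,\beta_p(\Psi)\|_{L^p}+C\|\beta_p(A)\|_{L^p}. \tag{A8}
$$

Third, put

$$
\omega(A)=\sum_{|Q|\le2\ell}\|A^\dagger QA-\mathbb E\,A^\dagger QA\| .
$$

By Eq. (A5), the mean in this sum is zero for $Q\ne I$ and is $(\mathbb E\|A\|_F^2/r)I$ for $Q=I$. Up to phases, each block row of $[A]^\dagger[A]$ consists of matrices $A^\dagger QA$ for distinct strings of weight at most $2\ell$. Bounding its norm by the largest block row sum gives

$$
\|A\|_{\rm lo}^2\le\mathbb E\|A\|_F^2/r+\omega(A). \tag{A9}
$$

For fixed $K$, Theorem A.1 bounds the $L^p$ norms of $\|K^\dagger G\|$ and $\|G\|$ by $C\sqrt{pr/D}\,\|K\|$ and $C\sqrt p$. Apply Lemma A.2 to each $A^\dagger QA$, followed by Cauchy–Schwarz and Eqs. (A6) and (A2):

$$
\|\omega(A)\|_{L^{p/2}}\le CM\sqrt{pr/D}\;\big\|L_A\|A\|\big\|_{L^{p/2}}\le Cp\epsilon\|L_A\|_{L^p}^2 . \tag{A10}
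$$

### 4. Solving for the correction

Take $A=\Psi$ and $p=n^3$ in Eqs. (A7), (A8), and (A10), and note that $\beta_n\le\beta_p$. By Markov's inequality there is a constant $C_0$ for which the open event

$$
\mathcal G=\big\{b(\Psi,\Psi),\ \beta_n(\Psi),\ \omega(\Psi)\text{ are all less than }C_0/n\big\}
$$

fails with probability at most $3e^{-n^3/2}$. On $\mathcal G$,

$$
\|\Psi^\dagger\Psi-I\|=O(1/n),\qquad\|\Psi\|_{\rm lo}^2\le1+O(1/n).
$$

The map $T$ is symmetric, because

$$
\mathrm{Re}\,\mathrm{tr}[K'^\dagger\mathcal N(X_K)\Psi]=\tfrac12\mathrm{tr}[X_{K'}\mathcal N(X_K)] .
$$

Furthermore,

$$
\mathcal N(X_K)\Psi=\mathcal B_3(\Psi,\Psi)K+\mathcal N(\Psi K^\dagger)\Psi .
$$

On $\mathcal G$, this has Frobenius norm at most $(\gamma+O(1/n))\|K\|_F$ by Eq. (A3). The second line of Eq. (6) therefore gives

$$
T\ge1-\gamma-O(1/n)>\tfrac1{10}\qquad\text{on }\mathcal G. \tag{A11}
$$

Also $\Xi=\Psi(I-\Psi^\dagger\Psi)-\mathcal B_3(\Psi,\Psi)\Psi$, so $\|\Xi\|_F=O(\sqrt r/n)$ on $\mathcal G$.

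Fix a smooth bounded function $f$ on $\mathbb R$ with bounded derivative and $f(x)=1/x$ for $x\ge1/10$. For every $\Psi$, define

$$
\Theta=f(T)\,\Xi .
$$

This function is smooth and covariant, and it solves $T\Theta=\Xi$ on $\mathcal G$.

Both $T$ and $\Xi$ are polynomials in $\Psi,\overline\Psi$ whose values and derivatives are bounded by $D^C$. For symmetric matrices, $\|f(T)-f(T')\|_F\le\|f'\|_\infty\|T-T'\|_F$. Hence $\|\Theta\|_F$, $L_\Theta$, and $\beta_n(\Psi)$ are at most $D^C$ everywhere. The complement of $\mathcal G$ thus contributes at most $D^Ce^{-n^2/2}=o(1/n)$ to each $L^n$ norm below. For the same reason,

$$
\mathbb E\|\Theta\|_F^2=O(r/n^2). \tag{A12}
$$

### 5. The correction preserves the gap

Define the finite quantities

$$
x=\|L_\Theta\|_{L^n},\qquad y=\big\|\,\|\Theta\|_{\rm lo}+b(\Theta,\Psi)\,\big\|_{L^n}.
$$

Use Eqs. (A7)–(A10) with $A=\Theta$ and $p=n$. Together with Eq. (A12) and the bound on $\beta_n(\Psi)$ in $\mathcal G$, they give

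$$
y\le C(1+x)/n . \tag{A13}
$$

For the reverse estimate, differentiate $T\Theta=\Xi$ at a point of $\mathcal G$, in a tangent direction $K$ with $\|K\|_F=1$. Then $T\,\partial\Theta=\partial\Xi-(\partial T)\Theta$, where

$$
\begin{aligned}
\partial\Xi&=K-\mathcal R(X_K)\Psi-\mathcal R(\Psi\Psi^\dagger)K,\\
(\partial T)\Theta&=\Theta(K^\dagger\Psi+\Psi^\dagger K)+X_K\Theta+\mathcal N(\Theta K^\dagger+K\Theta^\dagger)\Psi+\mathcal N(X_\Theta)K .
\end{aligned}
$$

By Eqs. (5) and (A3), the first line has Frobenius norm at most $C$. The second has Frobenius norm at most $C(\|\Theta\|_{\rm lo}+b(\Theta,\Psi))$. With Eq. (A11), this gives

$$
x\le C(1+y). \tag{A14}
$$

Equations (A13) and (A14) imply $y=O(1/n)$. By Markov's inequality,

$$
\|\Theta\|_{\rm lo}+b(\Theta,\Psi)\le e^2y=O(1/n) \tag{A15}
$$

except with probability $e^{-2n}$. From now on assume both $\mathcal G$ and Eq. (A15). They hold together with probability at least $1-e^{-n}$.

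### 6. The Hamiltonian, uniqueness, and stability

Put $X=\Psi\Psi^\dagger+X_\Theta$ and $Y=\mathcal R(X)$. The first line of Eq. (6) and $T\Theta=\Xi$ give

$$
(I-Y)\Psi=\Psi\Omega,\qquad\Omega=\Psi^\dagger\Theta-\Theta^\dagger\Psi .
$$

Let $J=\Psi^\dagger\Psi$, which is positive definite. The matrix $J\Omega=\Psi^\dagger(I-Y)\Psi$ is Hermitian, while $\Omega$ is anti-Hermitian. Hence $J\Omega+\Omega J=0$, which forces $\Omega=0$. Thus $Y\Psi=\Psi$.

Next, $Y=X+\mathcal N(X)$ and $(I-\Pi)X(I-\Pi)=0$. Equations (A3) and (A15) give

$$
\|\mathcal N(X)\|\le\gamma+O(1/n)\le\tfrac9{10}.
$$

So $Y$ is the identity on the range of $\Pi$ and has norm at most $9/10$ on its orthogonal complement. The operator $H=I-Y$ proves item 1.

For item 2, let $\sigma$ have the same marginals as $\rho$. Then $\mathrm{tr}(H\sigma)=0$, so $\sigma$ is supported on the range of $\Psi$. Hence $\rho-\sigma=X_K$ for some $K$. Let $\Omega'$ be the anti-Hermitian solution of

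$$
J\Omega'+\Omega'J=K^\dagger\Psi-\Psi^\dagger K .
$$

Replacing $K$ by $K+\Psi\Omega'$ leaves $X_K$ unchanged and makes $\Psi^\dagger K$ Hermitian. Equality of the marginals gives $\mathcal R(X_K)=0$, so $TK=0$ by Eq. (6). Equation (A11) now gives $K=0$, and $\sigma=\rho$.

For item 3, let $\sigma$ be any state and put $\Delta=\rho-\sigma$. Cauchy–Schwarz for the positive semidefinite map $\mathcal R$ gives

$$
\tfrac1{10}\big(1-\mathrm{tr}(\Pi\sigma)\big)\le\mathrm{tr}(H\sigma)=\mathrm{tr}[\mathcal R(X)\Delta]\le\sqrt{\mathrm{tr}(XY)}\,\sqrt D\,\|\Delta\|_\mu .
$$

Since $Y\Psi=\Psi$, we have $\mathrm{tr}(XY)=\mathrm{tr}X\le r+2\sqrt r\,\|\Theta\|_F\le2r$. Finally, $10\sqrt2<15$. ∎

## Appendix B: Poincaré Inequality for Random Isometries

We prove Lemma A.2. Write a Haar-random $m\times m$ unitary, independent of $V$, as $e^{iA}$. Starting from eigenphases in $(-\pi,\pi]$ and shifting some of them by $\pm2\pi$, we can arrange that

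$$
\|A\|\le3\pi,\qquad|\mathrm{tr}A|\le\pi .
$$

After conjugating by another independent Haar unitary, we may also assume that the law of $A$ is invariant under conjugation.

The isometry $e^{iA}V$ is an independent copy of $V$. For every $t$, the pair $(e^{itA}V,A)$ has the law of $(V,A)$. For Hermitian $K$, define

$$
\nu(K)=\big(\mathbb E_{V,W}\|dF_V(iWKW^\dagger V)\|^p\big)^{1/p},
$$

where $W$ is Haar random. This is a seminorm that is invariant under unitary conjugation. Jensen's inequality and integration along the path $e^{itA}V$, $0\le t\le1$, give

$$
\mathbb E\|F-\mathbb EF\|^p\le\mathbb E\|F(e^{iA}V)-F(V)\|^p\le\mathbb E\,\nu(A)^p .
$$

On the other hand, $\mathbb E\|\dot F\|^p=\mathbb E\,\nu(\Gamma)^p\ge(\mathbb E\,\nu(\Gamma))^p$. It remains to show that $\nu(A)\le C\,\mathbb E\,\nu(\Gamma)$ for every value of $A$.

Let $A_0$ and $\Gamma_0$ be the traceless parts. The variable $\mathrm{tr}\,\Gamma$ is standard normal and independent of the centered matrix $\Gamma_0$. Jensen's inequality gives

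$$
\mathbb E\,\nu(\Gamma_0)\le\mathbb E\,\nu(\Gamma),\qquad\sqrt{2/\pi}\;\nu(I)/m\le\mathbb E\,\nu(\Gamma).
$$

The second bound controls the scalar part of $A$.

For the traceless part, let $s_j$ denote the sum of the $j$ largest eigenvalues. The sequence $s_j(\Gamma_0)$ is concave, vanishes at $j=0$ and $j=m$, and has maximum $\|\Gamma_0\|_1/2$. Hence

$$
s_j(\Gamma_0)\ge\frac{\|\Gamma_0\|_1}{2m}\min(j,m-j),\qquad s_j(A_0)\le4\pi\min(j,m-j).
$$

So $4\pi\Gamma_0$ majorizes $(\|\Gamma_0\|_1/2m)A_0$. The latter is therefore a convex combination of unitary conjugates of the former, and

$$
\frac{\|\Gamma_0\|_1}{2m}\,\nu(A_0)\le4\pi\,\nu(\Gamma_0).
$$

The semicircle law gives $\mathbb E\|\Gamma_0\|_1\ge m/2$ for large $m$. Taking expectations over $\Gamma$ completes the proof. ∎

## Appendix C: Uniqueness for Almost Every Pure State

We prove the last item of Theorem II.2. The argument follows Connelly's proof of generic global rigidity [20], with the parent Hamiltonian in the role of a stress matrix.

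Let $\mathcal A$ be the real space of $k$-local Hermitian operators. Let $\Phi$ send $\psi\in\mathbb C^D$ to the functional $H\mapsto\langle\psi|H|\psi\rangle$ on $\mathcal A$. The annihilator of the range of $d\Phi_\psi$ is

$$
\mathcal K(\psi)=\{H\in\mathcal A:H\psi=0\}.
$$

Let $u$ be the maximal rank of $d\Phi$. It is attained almost everywhere. On that set, the orthogonal projector onto $\mathcal K(\psi)$ is a rational function of the real coordinates of $\psi$.

By Theorem A.3, a set of vectors of positive measure has parent Hamiltonians of rank $D-1$. Choose such a vector $\psi_0$ at which $d\Phi$ has rank $u$, and let $H_0$ be its Hamiltonian. Project $H_0$ onto $\mathcal K(\psi)$. Some minor of order $D-1$ of the result is a rational function of $\psi$ that is nonzero at $\psi_0$. So for almost every $\psi$, the space $\mathcal K(\psi)$ contains an operator with kernel exactly $\mathbb C\psi$.

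The image of $\Phi$ is a semialgebraic set of dimension $u$. Outside a semialgebraic subset of smaller dimension, it is locally a smooth $u$-dimensional manifold [21, Chapters 2 and 9]. The preimage of that subset has measure zero. Otherwise it would contain an open set, whose image has dimension $u$.

Take $\psi$ outside all these null sets, and suppose that $\Phi(\phi)=\Phi(\psi)$. The range of $d\Phi_\phi$ lies in the tangent space of the image at this point, which equals the range of $d\Phi_\psi$. Hence $\mathcal K(\psi)\subseteq\mathcal K(\phi)$. An operator with kernel $\mathbb C\psi$ therefore annihilates $\phi$, so $\phi$ and $\psi$ define the same state. ∎
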